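# Sharp error bounds for discounted nonlinear model predictive control of smooth stabilizable problems without the turnpike property

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discount factors close to 1, Grüne, Semmler and Stieler proved that Nonlinear Model Predictive Control (NMPC) is nearly optimal if all optimal trajectories approach one equilibrium. This paper gives an estimate for the same algorithm which makes no assumption on the limit dynamics. We consider problems with bounded data and uniformly Lipschitz optimal value functions whose finite horizon optimal trajectories can be smoothly stabilized on a fixed fraction of the horizon. For time step $h\le 1$, discount factor $\beta=e^{-\delta h}$ and horizon $T=Nh$, the closed loop loses at most $C\,h\beta^N(1-\beta)^{-1}(T^{-1/2}+\delta^{1/2}+h)$. For $\delta\le1$ and large $T$, a family of examples of fixed dimension shows that this is the exact worst case order. The term $h$ disappears for exactly sampled continuous time problems which satisfy the assumptions uniformly in the step size. Under the original turnpike assumptions, the earlier bound is improved by the factor $\beta^{\lfloor N/2\rfloor}$.

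## 1. Introduction

Infinite horizon decision models can rarely be solved in closed form, and grid based methods are limited to few state variables. NMPC, known in economics as rolling planning, avoids the grid. In each period it solves a problem with a finite horizon $N$ and implements the first decision. Its usefulness depends on how much payoff is lost in this way.

Grüne et al. (2015) gave two estimates for this loss. The first is of order $\beta^N/(1-\beta)$ and says little if the discount factor $\beta$ is close to 1. The second, their Theorem 3.4, remains informative in this case. It requires a single equilibrium which attracts the infinite horizon optimal trajectories and is a turnpike for the finite horizon ones. Optimal cycles, chaotic motion and several domains of attraction are thereby excluded. In their Section 3.3 the authors pose the extension to more complicated limit dynamics as an open problem.

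Later estimates for discounted problems, such as those of Granzotto et al. (2021) and Moldenhauer et al. (2026), concern stabilizing stage costs. Grüne and Pirkelmann (2020) replace the equilibrium by one time varying turnpike. For optimal cycles, Müller and Grüne (2016) showed that undiscounted NMPC can fail for arbitrarily long horizons: the planner waits in order to finish in a favorable phase, and the closed loop then waits forever. The known remedies change the algorithm. They use multi-step implementation (Müller and Grüne, 2016), additional weights (Schwenkel et al., 2024a,b) or terminal conditions (Mair et al., 2026), in each case under dissipativity with respect to a periodic orbit. Msaad and McAllister (2026) construct terminal conditions from a given policy and compare the closed loop with that policy.

This paper leaves the algorithm unchanged and replaces the turnpike property by a stabilizability condition. We assume bounded data, uniformly Lipschitz optimal value functions, and smooth stabilizability of optimal trajectories on a fixed fraction of the horizon. For smooth contracting systems with state independent control constraints, these properties can be read off the model. With time step $h$ and $T=Nh$, Theorem 3.6 bounds the loss per unit of time by $C(T^{-1/2}+h)$, uniformly in $\beta$. For this class, the waiting phenomenon is thus an effect of the time step. Theorem 4.1 gives a matching worst case lower bound for long horizons and discount rates at most 1. Our assumptions neither imply nor follow from the turnpike assumptions, but the basic estimate on which we build also sharpens the theorem of Grüne et al. (2015) under its own hypotheses.

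The proof inserts steps into an optimal trajectory and deletes steps from it. Inserting a step near an equilibrium is the device of Grüne (2013). Small changes of speed are a standard tool in convergence proofs for the Lax–Oleinik semigroup, see Fathi (1998) and Davini and Siconolfi (2006). Rates for that semigroup are known under hyperbolicity assumptions, see, e.g., Chen and Zhu (2026). We develop a quantitative, discounted and discrete time version of this idea which needs no information about the limit set.

Section 2 fixes the setting. Section 3 proves the upper bounds and discusses the assumptions, Section 4 constructs the examples, and Section 5 concludes.

## 2. Nonlinear model predictive control

### 2.1. Problem formulation

Let $h\in(0,1]$, $\delta>0$ and $\beta=e^{-\delta h}$. We consider the dynamics
$$x_{k+1}=\varphi(x_k,u_k):=x_k+hf(x_k,u_k),\qquad x_0=x\in X\subseteq\mathbb R^d,\quad u_k\in U(x_k),$$
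where $U(x)$ is a nonempty set of control values with $\varphi(x,u)\in X$. The optimal value functions are
$$V_n(x):=\max_{u}\sum_{k=0}^{n-1}h\beta^kg(x_k,u_k),\qquad n\in\mathbb N_0\cup\{\infty\}.$$
Every discrete time problem has this form with $h=1$, while small $h$ arises from discretizing continuous time models.

As in Grüne et al. (2015), we suppose throughout that the maxima are attained, that $V_\infty$ is bounded, and that the dynamic programming principle
$$V_n(x)=\max_u\Big\{\sum_{k=0}^{K-1}h\beta^kg(x_k,u_k)+\beta^KV_{n-K}(x_K)\Big\}\tag{2.1}$$
holds for finite $K\le n$, with the maximum attained along each optimal trajectory.

### 2.2. The NMPC scheme

The NMPC feedback $\mu_N(x)$ is the first element of any optimal control sequence for $V_N(x)$. No terminal cost or terminal constraint is used. We write $J^{cl}_\infty(x,\mu_N)$ for the infinite horizon payoff of the closed loop $x_{k+1}=\varphi(x_k,\mu_N(x_k))$ and study the loss
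$$\Lambda_N(x):=V_\infty(x)-J^{cl}_\infty(x,\mu_N)\ge0 .$$

## 3. Convergence analysis

All upper bounds below rest on a variant of the classical value iteration bounds of MacQueen (1966) and Porteus (1971). Define $R_n:=\beta^{-n}(V_\infty-V_n)$ and
$$\Delta_n:=(1-\beta)\sup_X R_n+\beta^{1-n}\sup_X\,(V_{n-1}-V_n),\qquad n\ge1 .$$
Since $\beta^{1-n}(V_{n-1}-V_n)=\beta R_n-R_{n-1}$, adding a constant to $g$ does not change $\Delta_n$.

Let $x^n_k$ and $x^\infty_k$ be optimal trajectories from $x$ for the horizons $n$ and $\infty$. Using each as a candidate in (2.1) for the other horizon gives
$$R_{n-K}(x^n_K)\le R_n(x)\le R_{n-K}(x_K^\infty),\qquad K\le n.\tag{3.1}$$
In particular, $\inf V_\infty\le R_n\le\sup V_\infty$.

**Lemma 3.1.** *The sequence $\Delta_n$ is nonincreasing, and $\Lambda_N(x)\le\beta^N\Delta_N/(1-\beta)$ for all $x\in X$.*

**Proof.** By (3.1), $\sup R_n$ is nonincreasing. Using the first optimal control for $V_n(x)$ as a candidate for $V_{n+1}(x)$ gives $(V_n-V_{n+1})(x)\le\beta(V_{n-1}-V_n)(x_1^n)$. Hence the second term of $\Delta_n$ is nonincreasing, too.

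Along the closed loop, $hg(x_k,\mu_N(x_k))=V_N(x_k)-\beta V_{N-1}(x_{k+1})$. As the value functions are bounded, summation yields
$$\Lambda_N(x)=\beta^NR_N(x)+\sum_{k\ge1}\beta^k(V_{N-1}-V_N)(x_k)\le\frac{\beta^N\Delta_N}{1-\beta}.\qquad\square$$

### 3.1. The case of an optimal equilibrium

The hypotheses of Theorem 3.4 of Grüne et al. (2015) provide a point $x^\star$, functions $\rho,\sigma$ decreasing to zero, and a continuous increasing function $\alpha$ with $\alpha(0)=0$, such that:

- (T1) Infinite horizon optimal trajectories satisfy $\|x_k-x^\star\|\le\rho(k)$.
- (T2) Optimal trajectories of horizon $n$ satisfy $\|x_k-x^\star\|\le\sigma(n)$ for at least $n/2$ indices $k\in\{0,\dots,n\}$.
- (T3) $|V_n(x)-V_n(x^\star)|\le\alpha(\|x-x^\star\|)$ for all $n\le\infty$ and all $x$ in a fixed neighborhood of $x^\star$.

That theorem states $\Lambda_N\le\delta_{\rm tp}(N)/(1-\beta)$ for large $N$, where
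$$\delta_{\rm tp}(N)=(2+2\beta)\,\alpha(\rho(\lceil N/2\rceil-2))+2\alpha(\sigma(N-1)).$$

**Corollary 3.2.** *If (T1)–(T3) hold, then $\Lambda_N(x)\le\beta^{\lfloor N/2\rfloor}\delta_{\rm tp}(N)/(1-\beta)$ for all $x\in X$ and all sufficiently large $N$.*

**Proof.** We have $\Delta_N\le\sup_{x,y}(R_N(x)-R_{N-1}(y))$. Given $x$ and $y$, (T2) provides $K$ with $\lfloor N/2\rfloor\le K\le N$ and $\|y^{N-1}_{K-1}-x^\star\|\le\sigma(N-1)$. For large $N$, (3.1), (T1) and (T3) give
$$\begin{aligned}\beta^N\big(R_N(x)-R_{N-1}(y)\big)&\le\beta^N\big(R_{N-K}(x^\infty_K)-R_{N-K}(y^{N-1}_{K-1})\big)\\&\le2\beta^K\big(\alpha(\rho(K))+\alpha(\sigma(N-1))\big).\end{aligned}$$
Now apply Lemma 3.1. $\square$

This proof compares different initial states, which is why it needs a common limit. The second term of $\Delta_N$ only compares two horizons at the same state. We exploit this next.

### 3.2. The case of arbitrary limit dynamics

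Along a trajectory we abbreviate $f_k=f(x_k,u_k)$ and $g_k=g(x_k,u_k)$.

**Assumption 3.3.** There is $L\ge1$ with the following properties.

(i) The diameter of $X$ is at most $L$, and $\|f\|,|g|\le L$ on admissible pairs.

(ii) All $V_n$, $n\le\infty$, are Lipschitz with constant $L$.

(iii) For each $x\in X$ and each finite $n\ge L/h$ there are an optimal trajectory $(x_k,u_k)$ for $V_n(x)$ and integers $0\le a<b\le n$ with $b-a\ge n/L$ such that the following holds. For $a\le k<b$ there are a feedback law $\kappa_k$, a matrix $A_k$ and a vector $q_k$ with $\|A_k\|,\|q_k\|\le L$, such that all $y=x_k+z\in X$ with $\|z\|\le1/L$ satisfy $\kappa_k(y)\in U(y)$ and
$$\|f(y,\kappa_k(y))-f_k-A_kz\|\le L\|z\|^2,\qquad g(y,\kappa_k(y))\ge g_k+q_k^\top z-L\|z\|^2 .\tag{3.2}$$
Moreover, the matrices $\Phi(k,j):=(I+hA_{k-1})\cdots(I+hA_j)$, with $\Phi(j,j)=I$, satisfy
$$\|\Phi(k,j)\|\le Le^{-(k-j)h/L},\qquad a\le j\le k\le b.\tag{3.3}$$

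Sufficient conditions are given in Section 3.3. Until the end of Section 3, $C$ denotes constants which depend only on $L$. From (i) and Lemma 3.1 we get the crude bound
$$\Delta_N\le\Delta_1\le(1-\beta)\sup V_\infty+Lh\le2Lh.\tag{3.4}$$
The bound on $g$ is not used again, so we may subtract a constant from $g$ and assume $\inf V_\infty=0$. Then (i), (ii) and (3.1) give
$$0\le R_m\le L^2,\qquad|V_m|\le L^2\qquad\text{for all }m\in\mathbb N_0.\tag{3.5}$$

Let $s_n\le L$ be the supremum of the mean speed $\frac1n\sum_{k<n}\|f_k\|$ over all optimal trajectories of horizon $n$. For the next two lemmas, fix $n$ with $L\le\tau:=nh\le1/\delta$, a positive $s\in[s_n,L]$, a state $x$ and a trajectory as in (iii). Define
$$Q:=\{j:\ a\le j\le(a+b-1)/2,\ \|f_j\|\le4Ls\}.$$
The range of $j$ contains at least $n/(2L)$ integers, and at most $n/(4L)$ of them violate the speed bound. Hence $\#Q\ge n/(4L)$.

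We *retime* the trajectory at a set $S\subseteq Q$ of $M\ge1$ indices in one of two ways:

- *Insertion* (upper signs below): $S$ has one element, and we put $P=\infty$.
- *Deletion* (lower signs): distinct elements of $S$ are at least $P$ apart.

The retimed trajectory first uses $u_0,\dots,u_{a-1}$. It then passes through stages $k=a,\dots,b-1$. In a stage $k\notin S$ it applies $\kappa_k$ for one step. In a stage $k\in S$ it applies $\kappa_k$ for two steps (insertion) or not at all (deletion). It ends with an optimal control of horizon $n-b$, so its total length is $n\pm M$.

Stage $k$ begins at time $t_k=k\pm\#\{j\in S:j<k\}$ in a state which we write as $x_k+z_k$, where $k=b$ refers to the final part. Put
$$\zeta:=s(h+1/P),\qquad\bar z_k:=\pm h\sum_{j\in S,\,j<k}\Phi(k,j+1)f_j .$$

**Lemma 3.4.** *There are $P_0\ge1$ and $\zeta_0>0$, depending only on $L$, such that for $P\ge P_0$ and $\zeta\le\zeta_0$ the retimed trajectory is well defined and, with $k$ ranging over $a,\dots,b$,*
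$$\max_k\|z_k\|\le C\zeta,\qquad h\sum_k\|z_k\|\le CMhs,\qquad\|z_b-\bar z_b\|+h\sum_k\|z_k-\bar z_k\|\le CMh\zeta .$$

**Proof.** We have $z_a=0$. As long as $\|z_k\|\le1/L$, define $r_k$ by
$$z_{k+1}=(I+hA_k)z_k\pm\mathbf 1_S(k)\,hf_k+r_k.\tag{3.6}$$
For $k\notin S$, (3.2) gives $\|r_k\|\le Lh\|z_k\|^2$. For a deleted stage $j$ we have $z_{j+1}=z_j-hf_j$, so $r_j=-hA_jz_j$.

For an inserted stage $j$ we have $z_j=0$, and the first of the two steps leads to $x_{j+1}$. This point is in the domain of $\kappa_j$ if $\zeta_0\le1/(4L^2)$, because $h\|f_j\|\le4L\zeta$. The second step gives $r_j=h\big(f(x_{j+1},\kappa_j(x_{j+1}))-f_j\big)$. In both cases,
$$\|r_j\|\le Ch(\|z_j\|+hs),\qquad j\in S.\tag{3.7}$$

By (3.3), the sum of $h\|\Phi(k,j)\|$ over either index is at most $C$. Since $\sum_{i\ge1}e^{-iPh/L}\le L/(Ph)$, we also have
$$h\sum_{j\in S,\,j<k}\|\Phi(k,j+1)\|\le\begin{cases}C(h+1/P)&\text{for all }k,\\ C/P&\text{for }k\in S.\end{cases}$$

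Suppose that $\|z_i\|\le Z\le1/L$ for all $i<k$ and that $\|z_j\|\le s$ for all $j\in S$ with $j<k$. Then $\|\pm hf_j+r_j\|\le Chs$ for these $j$. Variation of constants in (3.6) gives a constant $C_0=C_0(L)\ge1$ with
$$\|z_k\|\le C_0(\zeta+Z^2),\qquad\text{and}\qquad\|z_k\|\le C_0(s/P+Z^2)\ \text{ if }k\in S.$$
Take $Z=2C_0\zeta$ and $P_0=2C_0$, and let $\zeta_0$ be so small that $Z\le1/L$ and $C_0Z^2\le\zeta/4$. Then $\|z_k\|\le Z$. For $k\in S$ we get $\|z_k\|\le s/2+\zeta/4\le s$, as $\zeta\le2s$. By induction, the trajectory is well defined and the first estimate holds.

Summing the variation of constants formula over $k$ gives
$$h\sum_k\|z_k\|\le CMhs+C\zeta\,h\sum_k\|z_k\|.$$
After decreasing $\zeta_0$, this proves the second estimate. The first two estimates, (3.7) and $s\le L$ imply $\sum_k\|r_k\|\le CMh\zeta$. Since $z_k-\bar z_k=\sum_{j<k}\Phi(k,j+1)r_j$, the third estimate follows. $\square$

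The next lemma shows that inserting and deleting a step have, to first order, opposite effects on the payoff.

**Lemma 3.5.** *There are numbers $p_j$, $j\in Q$, independent of the retiming, such that each retiming as in Lemma 3.4 satisfies*
$$V_{n\pm M}(x)-V_n(x)\ge\pm h\sum_{j\in S}w_jp_j-CMh(\zeta+1/\tau)$$
*for suitable weights $w_j\in[e^{-1},1]$.*

**Proof.** Put $w_j=\beta^{j+1}$ for an insertion and $w_j=\beta^{t_j}$ for a deletion. These weights lie in $[e^{-1},1]$ because $\delta\tau\le1$. Since $M\le1+n/P$ and $\delta\le1/\tau\le1$,
$$|\beta^{t_k}-\beta^k|,\ |w_j-\beta^j|\le\delta hM\le h+1/P=\zeta/s.\tag{3.8}$$

By (3.2), a stage $k\notin S$ pays at least $h\beta^{t_k}(g_k+q_k^\top z_k)-Lh\|z_k\|^2$. In both kinds of retiming, a stage $j\in S$ pays at least
$$h\beta^{t_j}(g_j+q_j^\top z_j)\pm hw_jg_j-Ch\zeta.$$
The final part pays at least $\beta^{t_b}V_{n-b}(x_b)-L\|z_b\|$. For $j\in Q$ we have $b-j-1\ge(b-a-1)/2$, so (3.3) gives $\|\bar z_b\|\le CMhe^{-\tau/(2L^2)}\le CMh/\tau$. With Lemma 3.4 we obtain
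$$V_{n\pm M}(x)\ge B_1+B_2\pm h\sum_{j\in S}w_jg_j-CMh(\zeta+1/\tau),\tag{3.9}$$
where
$$B_1=\sum_{k=0}^{b-1}h\beta^{t_k}g_k+\beta^{t_b}V_{n-b}(x_b),\qquad B_2=h\sum_{k=a}^{b-1}\beta^{t_k}q_k^\top z_k .$$

Optimality gives $hg_k=V_{n-k}(x_k)-\beta V_{n-k-1}(x_{k+1})$. Summation by parts, (3.5) and $1-\beta\le h/\tau$ yield
$$B_1=V_n(x)+\sum_{j\in S}(\beta^{t_{j+1}}-\beta^{t_j+1})V_{n-j-1}(x_{j+1})\ge V_n(x)-L^2Mh/\tau .$$

For $B_2$, define
$$\pi_j:=h\sum_{k=j+1}^{b-1}\beta^{k-j}q_k^\top\Phi(k,j+1)f_j,$$
so that $|\pi_j|\le Cs$ for $j\in Q$. In $B_2$ we replace $\beta^{t_k}$ by $\beta^k$ and then $z_k$ by $\bar z_k$. This turns $B_2$ into $\pm h\sum_{j\in S}\beta^j\pi_j$, in which we finally replace $\beta^j$ by $w_j$. By (3.8) and Lemma 3.4, each of the three replacements causes an error of at most $CMh\zeta$. Thus (3.9) gives the claim with $p_j:=g_j+\pi_j$. $\square$

**Theorem 3.6.** *If Assumption 3.3 holds, there is a constant $C$, depending only on $L$, such that the following estimates hold for all $x\in X$ and $N\ge1$.*

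*(i) For each $1\le n<N$ with $\tau=nh\le1/\delta$,*
$$\Lambda_N(x)\le\frac{\beta^N\Delta_N}{1-\beta}\le C\,\frac{h\beta^N}{1-\beta}\Big(\sqrt{\frac{s_n}{\tau}}+hs_n+\frac1\tau\Big).$$

*(ii) With $T=Nh$,*
$$\Lambda_N(x)\le\frac{\beta^N\Delta_N}{1-\beta}\le C\,\frac{h\beta^N}{1-\beta}\Big(\frac1{\sqrt T}+\sqrt\delta+h\Big).$$

**Proof.** (i) Fix a positive $s\in[s_n,L]$ and put $\omega=\sqrt{s/\tau}+hs+1/\tau$. By Lemma 3.1 it suffices to prove $\Delta_{n+1}\le Ch\omega$. If $\tau<L$ or $\omega>\zeta_0$, this follows from (3.4).

Otherwise fix $x$ and let $p^*=\max_{j\in Q}p_j$. We claim that $p^*\ge-C\omega$, and may assume $p^*<0$. Let $P=\lceil P_0+\sqrt{s\tau}\,\rceil$ and delete every $P$-th element of $Q$, beginning with the first. Then $\zeta+1/\tau\le\omega$. Also $M\ge n/(4LP)$, so that $1/(Mh)\le4LP/\tau\le C\omega$. Lemma 3.5 and (3.5) give
$$2L^2\ge V_{n-M}(x)-V_n(x)\ge Mh\big(e^{-1}|p^*|-C\omega\big),$$
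which proves the claim.

Now insert one step at an index with $p_j=p^*$. Lemma 3.5 gives $V_n(x)-V_{n+1}(x)\le Ch\omega$. Since $x$ was arbitrary and $\beta^{-n}\le e$,
$$\Delta_{n+1}\le L^2h/\tau+Ch\omega\le Ch\omega .$$

(ii) If $\min\{T,1/\delta\}\le2$, use (3.4). Otherwise apply (i) with $n=\min\{N-1,\lfloor1/(\delta h)\rfloor\}$, for which $\tau\ge\frac12\min\{T,1/\delta\}\ge1$, and use $s_n\le L$. $\square$

The number $(1-\beta)\Lambda_N/h$ is the loss expressed as a constant flow per unit of time. Since $\beta^N\sqrt\delta=e^{-\delta T}\sqrt\delta\le T^{-1/2}$, part (ii) bounds it by $C(T^{-1/2}+h)$, independently of $\beta$.

Part (i) is informative also for $h=1$, where it gives $\Lambda_N\le C\beta^N(s_n+1/n)/(1-\beta)$. It is then enough that optimal trajectories take short steps on average. They may approach different equilibria, or none.

### 3.3. The stabilizability property

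Assumption 3.3 (iii) is a version of local incremental stabilizability, cf. Köhler et al. (2019), but is required only on part of an optimal trajectory. Suppose that $f$ and $g$ have bounded first and second derivatives and that this part keeps a fixed distance from the constraints. If the linearization along it is uniformly exponentially stabilized by bounded gains $K_k$, then (iii) holds with $\kappa_k(y)=u_k+K_k(y-x_k)$. Constraints may be active before time $a$ and after time $b$.

For contracting systems, no knowledge of the optimal trajectories is needed and the control set is arbitrary.

**Proposition 3.7.** *Let $X$ be compact and convex, and let $U(x)$ be independent of $x$. Let $f$ and $g$ be $C^2$ in $x$ and bounded, together with their first two $x$-derivatives, uniformly in $u$. If $\|I+hD_xf\|\le e^{-\lambda h}$ for some $\lambda>0$, then Assumption 3.3 holds with $L$ depending only on these bounds, $\lambda$ and the diameter of $X$.*

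**Proof.** Two trajectories with the same controls satisfy $\|x_k-y_k\|\le e^{-\lambda hk}\|x_0-y_0\|$. This gives (ii) with the constant $(1+1/\lambda)\sup\|D_xg\|$. For (iii), take $a=0$, $b=n$ and $\kappa_k\equiv u_k$, and use Taylor's formula. $\square$

This covers stocks with positive depreciation rates and bounded investment under any smooth payoff, concave or not. The limit dynamics in this class can be complicated. For example, let $X=U$ be a ball, $f=u-x$ and $g=-\|u-x-F(x)\|^2$, where $F$ is smooth and $x+F(x)\in X$. Then the optimal trajectories satisfy $x_{k+1}=x_k+hF(x_k)$. Every smooth vector field supported in the interior of $X$ can be used as $F$ after scaling.

Finally, consider a continuous time problem $\dot x=f^c(x,u)$ with payoff $\int e^{-\delta t}g^c(x,u)\,dt$ and measurable controls. Its *exact sampling* with step $h$ has control functions on $[0,h]$ as control values, and
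$$f=\frac1h\int_0^hf^c(x(t),u(t))\,dt,\qquad g=\frac1h\int_0^he^{-\delta t}g^c(x(t),u(t))\,dt.$$

**Corollary 3.8.** *Suppose the exact samplings with steps $h/m$, $m=1,2,\dots$, all satisfy Assumption 3.3 with the same $L$. Then NMPC with sampling period $h$ satisfies*
$$\Lambda_N(x)\le C\,\frac{h\beta^N}{1-\beta}\Big(\frac1{\sqrt T}+\sqrt\delta\Big)\le\frac{2Ch}{(1-\beta)\sqrt T}.$$

**Proof.** By (3.4) we may assume $N\ge2$ and $\delta\le1$. Normalize $\inf V_\infty=0$, and mark quantities for the step $h/m$ by a prime, so that $V_n=V'_{mn}$. Since $R_i'\ge0$, Theorem 3.6 (ii) gives
$$V'_{i-1}-V'_i\le C\beta^{N-1}\frac hm\Big(\frac1{\sqrt T}+\sqrt\delta+\frac hm\Big),\qquad m(N-1)<i\le mN.$$
Sum over $i$ and let $m\to\infty$. Together with $(1-\beta)\sup R_N\le L^2h\sqrt\delta$, this yields $\Delta_N\le Ch(T^{-1/2}+\sqrt\delta)$. $\square$

Given the existence of optimal controls, the hypothesis holds in the following situation: $X$ is compact, convex and invariant under all controls, $f^c$ and $g^c$ are continuous and satisfy the derivative bounds of Proposition 3.7, and $v^\top D_xf^c\,v\le-\lambda\|v\|^2$ for all $v$. Indeed, the variational equations then bound the first two $x$-derivatives of $f$ and $g$ uniformly in $h\le1$ and give $\|D_x\varphi\|\le e^{-\lambda h}$. For such models the loss per unit of time tends to zero as $N\to\infty$, uniformly in $\beta$, at any fixed sampling period $h\le1$.

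## 4. Examples attaining the bound

We now show that the order in Theorem 3.6 (ii) cannot be improved, even within the class of Proposition 3.7. The example depends on $h$, $\delta$ and $N$, but its dimension and its constant $L$ do not.

**Theorem 4.1.** *There are absolute constants $L,T_0,c_0>0$ with the following property. For all $h,\delta\in(0,1]$ and $N$ with $T=Nh\ge T_0$, there is a problem in $\mathbb R^{17}$ which satisfies Assumption 3.3 with constant $L$, and a state $x$, such that every NMPC feedback has*
$$\Lambda_N(x)\ge c_0\,\frac{h\beta^N}{1-\beta}\Big(\frac1{\sqrt T}+\sqrt\delta+h\Big).$$
*The control set is finite, $D_xf=-I$, and $g$ is concave and quadratic in $x$.*

The waiting mechanism is that of Müller and Grüne (2016, Example 4). To obtain the sharp order with smooth data, we need a long cycle in a bounded set whose phase cannot be changed cheaply by a shortcut. We build it with the lacunary construction behind the embedding theorem of Assouad (1983). In this section $C$ denotes absolute constants.

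### 4.1. The cycle

Let $\nu=\lfloor1/h\rfloor$, so that $1/2<\nu h\le1$. Let $\ell=2^J\ge2$ and $\chi(t)=\exp(2\pi\mathrm it)$. With the unit vectors $\mathbf e_0,\dots,\mathbf e_5$ of $\mathbb C^6$, define on the circle $\mathbb R/\ell\mathbb Z$
$$\Gamma(\theta)=\ell^{-1/2}\sum_{j=1}^J2^{j/2}\chi(2^{-j}\theta)\,\mathbf e_{j\bmod6},\qquad\gamma(\theta)=\big(\chi(\theta/\ell),\chi(\theta),\Gamma(\theta)\big)\in\mathbb C^8,$$
and put $v(\theta)=(\gamma(\theta+1/\nu)-\gamma(\theta))/h$.

**Lemma 4.2.** *We have $\|\gamma\|,\|v\|\le C$. If $\theta$ and $\theta'$ have distance $r$ on the circle, then*
$$\|\gamma(\theta)-\gamma(\theta')\|^2\ge\tfrac12\min\{r^2,r/\ell\},\qquad\|v(\theta)-v(\theta')\|\le C\|\gamma(\theta)-\gamma(\theta')\|.$$

**Proof.** Geometric series give $\|\Gamma\|\le C$ and $\|\Gamma'\|,\|\Gamma''\|\le C\ell^{-1/2}$, hence the bounds on $\gamma$ and $v$.

For $r\le1/2$ we have $|\chi(\theta)-\chi(\theta')|\ge4r$. For $r>1/2$, choose $j\in\{1,\dots,J\}$ with $2^{j-2}\le r\le2^{j-1}$ and consider coordinate $j\bmod6$ of $\ell^{1/2}(\Gamma(\theta)-\Gamma(\theta'))$. The term with index $j$ has modulus at least $\sqrt2\cdot2^{j/2}$. The terms with indices $j-6i$ and $j+6i$, $i\ge1$, have moduli at most $2\cdot8^{-i}2^{j/2}$ and $\pi8^{-i}2^{j/2}$, respectively. Since $\sqrt2-(2+\pi)/7>1/2$, we get
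$$\|\Gamma(\theta)-\Gamma(\theta')\|^2\ge2^j/(4\ell)\ge r/(2\ell).$$

The first two components of $v$ are those of $\gamma$ multiplied by constants of modulus at most $4\pi$. The remaining components of $v(\theta)-v(\theta')$ have norm at most $C\ell^{-1/2}\min\{r,1\}\le C\min\{r^2,r/\ell\}^{1/2}$. This proves the last estimate. $\square$

### 4.2. The decision problem

The absolute constants $K\ge1$, $\varepsilon\le1$ and $\ell_0\ge2$ will be fixed in the proof. The constants $C$ do not depend on them. Let $T_0=\ell_0^2$, and let $\ell$ be the smallest power of two with
$$\ell\ge\ell_0\min\{T^{1/2},\delta^{-1/2},h^{-1}\}.$$
Then $\ell\ge\ell_0$ and $\ell/2\le T\le N/\nu$. Put $\theta_0=\ell/2-N/\nu$ and $\eta=\varepsilon\beta^N/\ell$.

The controls are the phases $\theta\in\nu^{-1}\mathbb Z/\ell\mathbb Z$ and a waiting control $\mathrm w$, for which we set $\gamma(\mathrm w)=\gamma(\theta_0)$ and $v(\mathrm w)=0$. The state is $x=(y,\xi)\in\mathbb C^8\times\mathbb R$, and
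$$f(x,u)=\bar x(u)-x,\qquad\bar x(u)=\big(\gamma(u)+v(u),\,\mathbf 1_{u\ne\mathrm w}\big).$$
Let $X$ be the convex hull of the points $\bar x(u)$. It is invariant, and $0\le\xi\le1$ on $X$. Writing $y^{(1)}$ for the first component of $y$, define
$$c(x,u)=\|y-\gamma(u)\|^2+\mathbf 1_{u=\mathrm w}(K\xi+\eta),\qquad\Psi(x)=\varepsilon\operatorname{Re}y^{(1)},$$
$$hg(x,u)=-hc(x,u)+\beta\Psi(\varphi(x,u))-\Psi(x).$$
Since $g=-c+\beta\Psi(f)-h^{-1}(1-\beta)\Psi(x)$ and $\delta\le1$, Proposition 3.7 applies with $L$ depending only on $K$.

**Proof of Theorem 4.1.** We start in $x=\bar x(\mathrm w)$. The terms with $\Psi$ telescope, and the controls $u_k=\theta_0+k/\nu$ give $y_k=\gamma(u_k)$ and $c=0$. Hence $V_\infty(x)=-\Psi(x)$.

The control $\mathrm w$ keeps the state at $x$, and using it forever loses
$$\frac{h\eta}{1-\beta}\ge\frac{\varepsilon}{6\ell_0}\,\frac{h\beta^N}{1-\beta}\Big(\frac1{\sqrt T}+\sqrt\delta+h\Big).$$
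It therefore suffices to show that every optimal sequence for $V_N(x)$ begins with $\mathrm w$. Suppose that $(u_k)$ is optimal and $u_0\ne\mathrm w$. Put $z_k=y_k-\gamma(u_k)$, so that
$$y_{k+1}=y_k+h(v(u_k)-z_k).\tag{4.1}$$

*Step 1: comparison with waiting.* Optimal sequences minimize $h\sum_{k<N}\beta^{k-N}c(x_k,u_k)-\Psi(x_N)$. Waiting for $\nu\ell/2$ steps and then following the cycle ends in $y_N=\gamma(0)$. This gives a value of at most $\beta^{-N}\eta\ell/2-\varepsilon<0$. Thus the optimal sequence satisfies
$$h\sum_{k<N}\beta^{k-N}c(x_k,u_k)\le C\varepsilon,\qquad\operatorname{Re}y_N^{(1)}>0.\tag{4.2}$$

*Step 2: for large $K$, no control $u_k$ with $k\ge\nu$ equals $\mathrm w$.* Changing the single control $u_k$ changes $y_i$, $i>k$, by at most $Ch(1-h)^{i-k-1}$. It therefore changes $h\sum_i\beta^i\|z_i\|^2-\beta^N\Psi(x_N)$ by at most $C_1h\beta^k$, with $C_1$ absolute. Note also that $(1-h)^i\ge e^{-1}$ and $\beta^i\ge e^{-1}$ for $0\le i<\nu$.

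Replacing $u_0$ by $\mathrm w$ adds the waiting cost $h\eta\le h$ and lowers each $\xi_i$, $i\ge1$, by $h(1-h)^{i-1}$. Optimality thus implies
$$Ke^{-2}h^2\,\#\{i<\nu:u_i=\mathrm w\}\le(C_1+1)h .$$
For large $K$ we get $h\,\#\{i<\nu:u_i\ne\mathrm w\}\ge1/4$, and hence $\xi_\nu\ge1/(4e)$.

The variable $\xi$ decreases only in waiting steps, and then by $h\xi_k$. By (4.2) its total decrease is at most $C/K$. For large $K$ we conclude that $\xi_k\ge1/(8e)$ for all $k\ge\nu$.

If the last waiting step occurred at a time $k\ge\nu$, replacing it by any phase would save at least $h\beta^k(K/(8e)-C_1)$. This is positive for large $K$, contradicting optimality. We now fix $K$ so large that all these conclusions hold.

*Step 3: the total change of phase is small.* Let $m=\lfloor N/\nu\rfloor-1$. For $1\le i\le m$ put
$$E_i=h\sum_{k=i\nu}^{(i+1)\nu-1}\|z_k\|^2,$$
and choose $k_i$ in this range of summation with $\|z_{k_i}\|^2\le2E_i$.

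Fix $i<m$. For $k_i\le k\le k_{i+1}$ let $\tilde\theta_k=u_{k_i}+(k-k_i)/\nu$ and $\tilde z_k=y_k-\gamma(\tilde\theta_k)$. By (4.1),
$$\tilde z_{k+1}=\tilde z_k+h\big(v(u_k)-v(\tilde\theta_k)-z_k\big),\qquad\gamma(u_k)-\gamma(\tilde\theta_k)=\tilde z_k-z_k .$$
All these $u_k$ are phases by Step 2, so Lemma 4.2 gives $\|\tilde z_{k+1}\|\le(1+Ch)\|\tilde z_k\|+Ch\|z_k\|$. We have $\tilde z_{k_i}=z_{k_i}$ and fewer than $2\nu$ steps. The Gronwall and Cauchy–Schwarz inequalities therefore yield $\|\tilde z_{k_{i+1}}\|^2\le C(E_i+E_{i+1})$.

Let $r_i\in\nu^{-1}\mathbb N_0$ be the distance between $u_{k_{i+1}}$ and $\tilde\theta_{k_{i+1}}$. Lemma 4.2 now gives $\min\{r_i^2,r_i/\ell\}\le C(E_i+E_{i+1})$. The weights $W_i=\beta^{(i+2)\nu-N}\ge1$ do not exceed the weights $\beta^{k-N}$ on the blocks $i$ and $i+1$. From (4.2) and a geometric series we obtain
$$\sum_{i<m}W_i\min\{r_i^2,r_i/\ell\}\le C\varepsilon,\qquad\sum_{i<m}W_i^{-1}\le C\min\{T,1/\delta\}.$$

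The indices with $r_i\ge1/\ell$ thus contribute at most $C\varepsilon$ to $\sum_ir_i/\ell$. If $\ell\ge1/h$, all other $r_i$ vanish. If not, then $\ell^2\ge\min\{T,1/\delta\}$, and by the Cauchy–Schwarz inequality the other indices contribute at most $C\sqrt\varepsilon$. In both cases,
$$\sum_{i<m}r_i/\ell\le C\sqrt\varepsilon.\tag{4.3}$$

*Step 4: the plan ends in the wrong phase.* The first component of $v$ has modulus at most $4\pi/\ell$. By (4.1) and (4.2), $y^{(1)}$ changes by at most $C(\sqrt\varepsilon+1/\ell)$ during $2\nu$ steps.

Write $\approx$ for equality up to an error of this size. Using $k_1<2\nu$, $N-k_m<2\nu$, $\|z_{k_i}\|\le C\sqrt\varepsilon$ and (4.3), we find
$$y_N^{(1)}\approx\chi\Big(\frac{u_{k_m}}\ell\Big)\approx\chi\Big(\frac{u_{k_1}+N/\nu}\ell\Big)\approx\chi\Big(\frac{\theta_0+N/\nu}\ell\Big)=-1.$$
For sufficiently small $\varepsilon$ and sufficiently large $\ell_0$, this contradicts $\operatorname{Re}y_N^{(1)}>0$. $\square$

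## 5. Conclusion

For bounded problems with uniformly Lipschitz value functions and smoothly stabilizable optimal trajectories, the accuracy of NMPC can be guaranteed without a turnpike and without modifying the algorithm. The reason is that if one additional period were costly wherever it is inserted, then omitting many periods would gain more than the range of the value functions allows.

For discount rates $\delta\le1$ and long horizons, the worst case loss per unit of time is of order $\beta^N(T^{-1/2}+\delta^{1/2}+h)$. Individual models may converge much faster, as Corollary 3.2 shows when the turnpike is approached quickly. It remains open whether the worst case order is smaller in low state dimensions, and whether a single fixed model can attain the exponent $1/2$.
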